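# A Reflection Proof of the Minimax Theorem for a Bounded Squared Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y\sim N(\theta,1)$ with $|\theta|\le a$. Fan and Gijbels (1992) showed that the minimax risk for estimating $\theta^2$ under quadratic loss is $4a^2(1+o(1))$ as $a\to\infty$, and that certain power densities are asymptotically least favorable. We give an elementary proof of both statements by pairing each parameter value with its mirror image in the observation. The proof also gives an explicit remainder, which we apply to quadratic functionals on symmetric convex sets in the Gaussian sequence model.

*AMS subject classification.* Primary 62C20. Secondary 62F10, 62G05.

*Key words and phrases.* Bayes risk; bounded normal mean; least favorable prior; minimax risk; quadratic functionals; reflection.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent $N(\theta,\sigma^2)$ observations, where $\sigma$ is known and $|\theta|$ is at most a given number $\tau$. The quantity to be estimated is $\theta^2$. Since the sample mean is sufficient, the smallest attainable worst-case risk is

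$$\rho(\tau,\sigma^2/n)=\inf_T\sup_{|\theta|\le\tau}E_\theta\left(T(\bar X)-\theta^2\right)^2. \tag{1.1}$$

Measuring $\bar X$ in units of its standard deviation gives

$$\rho(\tau,\sigma^2/n)=\frac{\sigma^4}{n^2}\,\rho(\sqrt n\,\tau/\sigma,1), \tag{1.2}$$

so only the function $\rho(a,1)$ needs to be studied. Fan and Gijbels (1992) proved that

$$\rho(a,1)=4a^2(1+o(1))\quad\text{as }a\to\infty,$$

and they identified an asymptotically least favorable family of priors. Their proof writes out the Bayes estimator and controls its distance from $Y^2$ in three lemmas, using tail estimates and uniform integrability.

In Section 2 we obtain their whole theorem from one observation. Given the data $y$, the parameter values $y-w$ and $y+w$ have the same likelihood, and their squares differ by $4yw$. Whatever the estimate, its squared errors at these two values therefore add up to at least $8y^2w^2$. It remains only to integrate a monomial. Section 3 carries the resulting explicit bound over to quadratic functionals.

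The shortest earlier route known to us is through the van Trees inequality; see van Trees (1968) and Gill and Levit (1995). Its classical form requires a prior vanishing at $\pm a$. That suffices for the value of the minimax risk, but it does not directly cover the priors of Fan and Gijbels, which are largest at $\pm a$. For these one can use a weighted version, as in Bobrovsky, Mayer-Wolf and Zakai (1987) or Young (2026). This bounds the Bayes risk of a prior $\pi$ from below by

$$\left(\int 2\theta\,\alpha(\theta)\,d\theta\right)^2\Big/\int\frac{\alpha^2(\theta)+\alpha'^2(\theta)}{\pi(\theta)}\,d\theta,$$

where $\alpha$ is an auxiliary function vanishing at $\pm a$. The bound is derived by integration by parts and the Cauchy–Schwarz inequality. To reach the sharp constant one must then cut off $\theta\pi(\theta)$ near the endpoints, estimate the derivative term, and remove the cutoff. The proof below needs none of these steps, and it does not use the Bayes estimator or any convergence theorem for integrals.

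Our argument is most closely related to two-point bounds. Adding the losses at two parameter values is the idea of Le Cam (1973). Averaging over pairs, weighted by the smaller of two prior densities, is the idea behind the bounds of Ziv and Zakai (1969) and Bell, Steinberg, Ephraim and Van Trees (1997); Tsang (2023) extends them to nonlinear functions of the parameter. Those bounds choose the pair before seeing the data and pass through the error probability of a test. Here the pair depends on the data, so that the likelihoods agree exactly and no test is needed. The use of nearly flat priors in location problems is also classical; see Girshick and Savage (1951). We have not seen the present pairing applied to this problem, although so simple a device may well have been used elsewhere.

## 2 Main result

For $a>0$ and an integer $m\ge0$, let $B_m(a)$ be the Bayes risk for estimating $\theta^2$ from $Y\sim N(\theta,1)$ under quadratic loss and the prior density

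$$\pi_{m,a}(\theta)=\frac{(2m+1)\theta^{2m}}{2a^{2m+1}}\,1_{(|\theta|\le a)}. \tag{2.1}$$

The second moment of this prior is $\kappa_ma^2$, where $\kappa_m=(2m+1)/(2m+3)$.

**Theorem 1** (Fan and Gijbels, 1992). *As $a\to\infty$,*

$$\rho(a,1)=4a^2(1+o(1)).$$

*In addition, the priors (2.1) are asymptotically least favorable, in the sense that*

$$\lim_{m\to\infty}\lim_{a\to\infty}B_m(a)/\rho(a,1)=1.$$

**Proof.** Put $W=Y-\theta$. The estimator $Y^2$ has risk $E(2\theta W+W^2)^2=4\theta^2+3$. Averaging this over the prior, and maximizing it over $|\theta|\le a$, we get

$$B_m(a)\le4\kappa_ma^2+3,\qquad B_m(a)\le\rho(a,1)\le4a^2+3. \tag{2.2}$$

Lemma 1 below gives $B_m(a)\ge4\kappa_ma^2-16(2m+1)a$. Hence $B_m(a)/(4a^2)\to\kappa_m$ as $a\to\infty$, and

$$\kappa_m\le\liminf_{a\to\infty}\frac{\rho(a,1)}{4a^2}\le\limsup_{a\to\infty}\frac{\rho(a,1)}{4a^2}\le1$$

for every $m$. Since $\kappa_m\to1$, the first assertion follows. Consequently $\lim_{a\to\infty}B_m(a)/\rho(a,1)=\kappa_m$, which gives the second. □

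**Lemma 1.** *For every $a>0$ and every integer $m\ge0$,*

$$B_m(a)\ge4\kappa_ma^2-16(2m+1)a.$$

**Proof.** Write $\pi=\pi_{m,a}$, and let $\phi$ be the standard normal density. The average risk of an arbitrary estimator $T$ is

$$r=\iint\left(T(y)-\theta^2\right)^2\pi(\theta)\,\phi(y-\theta)\,d\theta\,dy.$$

Substitute $\theta=y\pm w$ with $w>0$, and put $L_\pm=\left(T(y)-(y\pm w)^2\right)^2$. Since $\phi$ is even and the integrand is nonnegative,

$$r=\int_0^\infty\!\int_{-\infty}^{\infty}\left\{L_+\,\pi(y+w)+L_-\,\pi(y-w)\right\}dy\;\phi(w)\,dw. \tag{2.3}$$

Keep only the region where $w<a/2$ and $w\le|y|\le a-w$, and there set $s=|y|-w$. Then $0\le s\le|y\pm w|\le a$, so $\pi(y\pm w)\ge\pi(s)$. Also, because $u^2+v^2\ge\frac12(u-v)^2$,

$$L_++L_-\ge\tfrac12(4yw)^2\ge8s^2w^2.$$

For each of the two signs of $y$, the variable $s$ runs over $[0,a-2w]$. Therefore

$$r\ge16\int_0^{a/2}\!\int_0^{a-2w}s^2\pi(s)\,ds\;w^2\phi(w)\,dw. \tag{2.4}$$

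By direct integration and Bernoulli's inequality, the inner integral is

$$\tfrac12\kappa_ma^2(1-2w/a)^{2m+3}\ \ge\ \tfrac12\kappa_ma^2-(2m+1)aw.$$

The right side is negative for $w\ge a/2$, so after inserting it in (2.4) we may extend the outer integral to $(0,\infty)$. As $\int_0^\infty w^2\phi(w)\,dw=\frac12$ and $\int_0^\infty w^3\phi(w)\,dw=2\phi(0)<1$, we obtain $r\ge4\kappa_ma^2-16(2m+1)a$. □

This completes the proof of Theorem 1. We record two by-products.

**Corollary 1.** *For every $a>0$,*

$$4a^2\left(1-6/\sqrt a\right)\le\rho(a,1)\le4a^2+3.$$

**Proof.** The upper bound is in (2.2), and the lower bound is trivial for $a<1$. For $a\ge1$, choose $m$ with $2m+1\le\sqrt a<2m+3$. Then $\kappa_m\ge1-2/\sqrt a$, and Lemma 1 gives $\rho(a,1)\ge4a^2-8a^{3/2}-16a^{3/2}$. □

We do not claim that the order of this remainder is best possible.

**Remark.** Normality entered only through symmetry and moments. Suppose that we have a single observation $Y=\theta+W$, where $W$ has a known even density with $EW^2=1$ and $EW^4<\infty$. The same proof applies, with $3$ replaced by $EW^4$ in (2.2) and $16$ replaced by $8E|W|^3$ in the statement of Lemma 1. Thus Theorem 1 holds for every such error density, including those, like the uniform, that have no finite Fisher information.

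## 3 Application

Fan and Gijbels (1992) used their theorem to bound the risk of estimating a quadratic functional, by the method of hardest one-dimensional subproblems, which goes back to Stein (1956). Corollary 1 gives a version of their bound that holds at every noise level.

Suppose that we observe

$$Y_j=x_j+\sigma Z_j,\qquad j=1,2,\dots, \tag{3.1}$$

where the $Z_j$ are independent $N(0,1)$ variables. Assume that $\mathbf x$ lies in a convex set $\Sigma\subset\ell^2$, $\Sigma\ne\{0\}$, which is symmetric about the origin and on which the series $Q(\mathbf x)=\sum_j\lambda_jx_j^2$ converges for given constants $\lambda_j$. Let

$$R(\sigma)=\inf_T\sup_{\mathbf x\in\Sigma}E_{\mathbf x}\left(T(\mathbf Y)-Q(\mathbf x)\right)^2.$$

Fix a nonzero $\mathbf c\in\Sigma$ and put $a=\|\mathbf c\|/\sigma$. The segment $\{\theta\mathbf c/a:|\theta|\le a\}$ lies in $\Sigma$, and on it $Q=\theta^2Q(\mathbf c)/a^2$. The statistic

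$$U=\frac{1}{\sigma\|\mathbf c\|}\sum_jc_jY_j\sim N(\theta,1)$$

is sufficient on this segment, since the likelihood ratio relative to $\theta=0$ is $\exp(\theta U-\theta^2/2)$. By the Rao–Blackwell theorem, the minimax risk over the segment is $Q^2(\mathbf c)\,a^{-4}\rho(a,1)$, and $R(\sigma)$ is at least this large. Corollary 1 now shows that, for every $\sigma>0$,

$$R(\sigma)\ge\sup_{\mathbf c\in\Sigma,\ \mathbf c\ne0}\frac{4Q^2(\mathbf c)\,\sigma^2}{\|\mathbf c\|^2}\left(1-6\sqrt{\sigma/\|\mathbf c\|}\right). \tag{3.2}$$

Letting $\sigma\to0$ for each fixed $\mathbf c$ recovers the bound of Fan and Gijbels,

$$\liminf_{\sigma\to0}\frac{R(\sigma)}{\sigma^2}\ge\sup_{\mathbf c\in\Sigma,\ \mathbf c\ne0}\frac{4Q^2(\mathbf c)}{\|\mathbf c\|^2}.$$
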